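# Learning Finite Automata with an Optimal Number of Label Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher attaches one of $\ell$ labels to each state of an automaton with $n$ states and $k$ input symbols. A learner must recover the output behavior by asking for the output and label reached by strings of its choice. Angluin, Becerra-Bonache, Dediu and Reyzin attained the optimal $O(n\log n)$ queries for automata of bounded in-degree with boundedly many terminal components, and asked whether $O(1)$ labels attain it for all automata. We show that no number of labels independent of $k$ does. For fixed $k$, we then extend their theorem with no loss in the number of queries. A constant number of labels suffices for every minimal automaton of bounded in-degree, and for every automaton after linear unfolding. With no hypothesis and no unfolding, $(\log n)^{o(1)}$ labels suffice, and the query complexity is $\Theta(n\log n/\log\ell)$ whenever $(\log n)^{\epsilon}\le\ell\le n$.

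## 1 Introduction

A finite automaton can conceal part of its behavior behind a single long string, so experiments alone may take exponentially long to reveal it. A small amount of information written on the states changes the situation. Freund et al. [4] exploit random outputs to learn from a random walk. Cohen et al. [3] use designed labels to guide a robot through a graph, and Charikar, Kleinberg and Pabbaraju [2] use colored traces for identification in the limit.

Angluin, Becerra-Bonache, Dediu and Reyzin [1] introduced **label queries** to measure how much such information helps an active learner. For a fixed input alphabet and $\ell$ labels, they prove that $\Omega(n\log n/\log\ell)$ queries are necessary. Their Theorem 2 meets this bound with a constant number of labels under two hypotheses: the in-degree is bounded, and some bounded set of states can be reached from everywhere. For arbitrary automata they meet it with $n$ labels, and obtain $O(n^{1+\epsilon})$ queries with a constant number. We know of no published improvement. They ask whether $O(1)$ labels and $O(kn\log n)$ queries suffice for every automaton with $k$ input symbols.

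We first show that the answer is no if the number of labels is to be independent of $k$. For fixed $k>\ell$, every teacher and learner need
$$\Omega\left(n\left(\frac{\log n}{\log\log n}\right)^{2-2\log\ell/\log k}\right)$$
queries. This exceeds $n\log n$ as soon as $k>\ell^2$, for example with two labels and five input symbols.

We then enlarge the class for which the optimal bound holds. The second hypothesis of [1] can be replaced by one that every minimal automaton satisfies. It follows that linear unfolding permits optimal learning of all automata, which was known for strongly connected ones. If the number of labels may grow as slowly as $(\log n)^\epsilon$, both hypotheses can be dropped, and the lower bound of [1] is tight.

One case remains unsettled. For arbitrary automata without unfolding, and a constant number of labels that may depend on $k$, our upper bound is $O(n\log^{1+\epsilon}n)$ rather than $O(n\log n)$.

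## 2 Preliminaries

An automaton $M$ has a set $Q$ of $n\ge2$ states, a start state, an input alphabet $X$ of size $k\ge2$, and an output for each state. We write $q\cdot w$ for the state reached from $q$ on the string $w$. Two states are **equivalent** if every string leads them to the same output. The automaton is **minimal** if its states are reachable and pairwise inequivalent. Logarithms are to base 2.

The **in-degree** of $M$ is the largest number of transitions entering one state. A **terminal component** is a strongly connected component that no transition leaves. Isomorphisms of terminal components must preserve transitions and outputs. Following [1], $M$ is **$c$-concentrating** if every state can reach some member of a fixed set of at most $c$ states. Equivalently, $M$ has at most $c$ terminal components.

### 2.1 Labelings

A **labeling** assigns one of $\ell\ge2$ labels to each state. A **label query** on $w$ returns the output and label of the state that $w$ reaches from the start state. The teacher chooses the labeling after seeing $M$. The learner knows $X$, an upper bound $n$ on the number of states, and the teacher's strategy. It must produce an automaton with the output behavior of $M$. All our learners are deterministic.

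## 3 Learning with Labels

Proposition 1 of [1] states that $\Omega(kn\log n/(1+\log\ell))$ label queries are needed in the worst case. We begin with two stronger lower bounds. The first concerns the dependence on $k$. In both proofs, $0$ and $1$ denote two symbols of $X$.

**Proposition 1.** *Let $r=\lceil\log\ell\rceil$, and suppose that $r\le k/22$ and $\binom kr\le\sqrt n$. Then*
$$\Omega\left(\frac{k^2n\log n}{r\log(k/r)}\right)$$
*label queries are needed in the worst case, where the implied constant is absolute.*

*Proof.* Let $C=\binom kr$, and let $t$ be the largest integer with $C^t\le\sqrt n$. Take an accepting sink and a rejecting sink. For each $r$-subset $R$ of $X$, take a state $z_R$ that enters the accepting sink exactly on the symbols of $R$. For each nonempty list of at most $t$ such subsets, take a state that goes on $1$ to the state of its first subset, and on $0$ to the rest of the list, if any.

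Start with a chain of $\lfloor n/2\rfloor$ states linked by $0$, and send each of their other transitions to an arbitrary list of length $t$. Unspecified transitions enter the rejecting sink, and only the accepting sink accepts. This uses at most $n$ states. There are $W=\lfloor n/2\rfloor(k-1)t\ge n$ freely chosen subsets, and hence $C^W$ behaviors.

Suppose the learner makes at most $U$ queries. Specify the labeling, and for each chosen subset specify the labels of its list state and its state $z_R$. Every answer is now determined, except when a query tests for the first time whether a particular symbol belongs to a particular chosen subset. At most $rW$ of these tests are positive. With $U'=\max(U,rW)$, counting transcripts gives
$$(k/r)^{rW}\le C^W\le \ell^{3W}\sum_{i\le rW}\binom Ui\le\left(\frac{8eU'}{rW}\right)^{rW}.$$
Thus $U'\ge kW/(8e)>rW$, so $U\ge kW/(8e)$. Finally, $t=\Omega(\log n/(r\log(k/r)))$. $\square$

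So a bound of $O(kn\log n)$ with an absolute constant requires $2^{\Omega(k)}$ labels. The next theorem gives an obstruction even when the constant may depend on $k$. Its proof is an encoding argument in the style of Gennaro and Trevisan [5].

**Theorem 1.** *Fix $k>\ell\ge2$ and let $\alpha=\log\ell/\log k$. Learning helpfully labeled acceptors with $n$ states requires*
$$\Omega\left(n\left(\frac{\log n}{\log\log n}\right)^{2-2\alpha}\right)$$
*label queries in the worst case, even if the acceptors are 1-concentrating.*

*Proof.* Let $n$ be large, and let $j$ be the largest integer for which $K=k^j\le\log n/(4\log\log n)$. Put $A=768\,\ell^{j+12}$ and $[A]=\{1,\dots,A\}$. Since $k>\ell$, we have $A=o(K)$.

A **pattern** consists of a center $g:X^j\to[A]$ and, for each $y\in X^j$, an **edit** $(x_y,a_y)\in X^j\times[A]$ with $a_y\ne g(x_y)$. It defines a function $f:X^{2j}\to[A]$ by
$$f(yx)=\begin{cases}a_y&\text{if }x=x_y,\\ g(x)&\text{otherwise.}\end{cases}$$
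The number of patterns is $S=A^K(K(A-1))^K\le K^{3K}\le n^{3/4}$.

Take a sink $z_0$ and states $z_1,\dots,z_A$, where every symbol leads from $z_a$ to $z_{a-1}$. Only $z_1$ will accept. Take also a state for each function $X^i\to[A]$ with $1\le i\le j$, and for each function $v\mapsto f(wv)$, where $f$ comes from a pattern and $|w|<j$. On the symbol $b$, a function $\phi$ goes to $v\mapsto\phi(bv)$. The function on $X^0$ with value $a$ is identified with $z_a$. So far there are $o(n)$ states.

Choose a multiple $N$ of 4 between $n/3$ and $n/2$. Given a tuple of $N$ patterns, start the acceptor with a chain of $N$ states such that $0^{i-1}1$ leads to the function $f_i$ of the $i$th pattern. Pad to $n$ states and send all unspecified transitions to $z_0$. The resulting acceptors are 1-concentrating and have a common state set.

Fix a learner making at most $U$ queries, and set
$$\rho=\frac{K}{4(A-1)},\qquad F=\left\lfloor\frac{8U}{N\rho}\right\rfloor.$$
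Suppose that
$$F+1\le\frac{K}{128\,\ell^{j+6}}.\tag{1}$$
We show that, for each fixed labeling, the learner succeeds on at most a fraction $2(2\ell^3)^{-N}$ of the tuples.

Call an edit $(x,a)$ of a center $g$ *invisible* if changing $g(x)$ to $a$ preserves the labels reached from $g$ by all $j$ proper prefixes of $x$. For each $g$ and $x$ that admit an invisible edit, designate one such edit as **hidden**.

Once the values of $g$ away from $x$ are fixed, the $A$ choices of $g(x)$ produce at most $\ell^j$ label sequences. Hence at most $\ell^j$ choices admit no invisible edit. Put $\beta=\ell^j/A$. By Markov's inequality, a random center has at least $K/2$ hidden edits, except with probability $2\beta$. For such a center, the number of $y$ whose edit is hidden is binomial with mean at least $2\rho$, and $\rho\to\infty$.

Call a pattern **rich** if this number is at least $\rho$. For large $n$, a random pattern fails to be rich with probability at most $3\beta=(4\ell^3)^{-4}$. The fraction of tuples with at least $N/4$ patterns that are not rich is therefore at most
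$$2^N(3\beta)^{N/4}=(2\ell^3)^{-N}.$$

Consider any other tuple on which the learner succeeds. A query *tests* $(i,y)$ if it begins with $0^{i-1}1yx$ for some $x\in X^j$. It *hits* if $x$ is the position of the edit for $y$ in the $i$th pattern. There is a set $I$ of $N/2$ indices whose patterns are rich and receive at most $4U/N$ tests each. For each $i\in I$, at least $\rho/2$ strings $y$ have a hidden edit and receive at most $F$ tests.

Choose one such string $y_i$ for each $i\in I$. Form a code consisting of $I$, the patterns outside $I$, and the following data for each $i\in I$:

- the string $y_i$, and the $i$th pattern with its edit for $y_i$ omitted;
- the labels reached from $f_i$ by the $j$ proper prefixes of $y_i$;
- the position of the first hit among the tests of $(i,y_i)$, or $0$ if there is none.

The code determines the tuple. To see this, simulate the learner, and consider a query $0^{i-1}1w$ with $i\in I$ made before the first hit on $(i,y_i)$. If $w$ is a proper prefix of $y_i$, the code supplies the label, and the output is $0$. If $w$ diverges from $y_i$, the omitted edit is irrelevant. If $w=y_iv$, the answer is the one obtained by following $v$ from the center, because the edit is hidden and the query does not hit.

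The first hit reveals the position of the edit, and hence its designated value. If no hit occurs, we recover the edit from the learner's final automaton, whose behavior determines $f_i$.

There are at most
$$2^NS^N\left(\frac{\ell^j(F+1)}{A-1}\right)^{N/2}$$
codes, and each tuple under consideration has at least $(\rho/2)^{N/2}$ of them. By (1), the fraction of such tuples is at most
$$\left(\frac{32\,\ell^j(F+1)}{K}\right)^{N/2}\le(2\ell^3)^{-N}.$$
This proves the bound for a fixed labeling.

There are at most $\ell^{3N}$ labelings, so at most a fraction $2^{1-N}$ of the tuples are learned under any labeling at all. A successful learner must therefore violate (1). Since $K/\ell^j\to\infty$, this gives
$$U\ge N\rho F/8=\Omega(nK^2/\ell^{2j})=\Omega(nK^{2-2\alpha}).\qquad\square$$

### 3.1 Automata of Bounded In-Degree

Theorem 2 of [1] learns $c$-concentrating automata of in-degree at most $\Delta$ with $3\Delta k+c$ labels and $O(kn\log n)$ queries. It spends one label on each terminal component. We allow any number of terminal components, provided that few are isomorphic. The hypothesis below holds for all $c$-concentrating automata, and for all minimal automata with $c=1$.

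The difficulty comes from components that are too small to store a name of $\log n$ bits and too large to be read in full. In these components the teacher stores instructions on which parts to read.

**Theorem 2.** *Suppose $M$ has in-degree at most $\Delta$ and at most $c$ terminal components of each isomorphism type. Then $M$ can be helpfully labeled with $(\Delta+c)2^{O(k)}$ labels so that it can be learned using $O(kn\log n)$ label queries.*

*Proof.* We give each state a distinct identifier that can be read with $O(\log n)$ queries from any string reaching it. The learner then explores the automaton, expanding a state whenever its identifier is new.

The first step is the construction of [1]. Let $t=\lceil\log n\rceil$, and give each state a name of $t$ bits. Choose a root in each terminal component. Every other state takes as its parent a successor closer to the set of roots. Its label records the symbol leading to its parent and its **child number**, between $1$ and $\Delta$, among that parent's children. A root has child number $0$, and its label includes a number at most $c$ that distinguishes isomorphic components.

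Mark the states whose depth is divisible by $t+1$. A state $i$ levels below a marked state, for $1\le i\le t$, carries the $i$th bit of that state's name. By following at most $2t$ parent transitions, the learner either reaches a root or reads the name of a marked state. The child numbers along the way determine the starting state relative to that state. It remains to identify roots.

Consider a terminal component with $m$ states. Choose an outward spanning tree from its root, and let each label record the subset of $X$ leading to children in this tree. Reserve $7k$ message bits per state, to be read in preorder. If $km\ge t$, put the root's name on the first $\lceil t/k\rceil$ states. The learner recognizes this case while traversing the tree. From now on assume $km<t$.

Number the states of the component in preorder of the *inward* tree. List its transitions by source, in preorder of the *outward* tree, and then by symbol. Let $D_1,\dots,D_{km}$ be the numbers of their targets. Let $\mathcal D_m$ be the set of all such sequences arising from components of size $m$.

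Given $D_1,\dots,D_{e-1}$, rank the possible next values by decreasing number of extensions in $\mathcal D_m$, breaking ties numerically. Let $r_e$ be the rank of $D_e$. Fixing $D_e$ divides the number of extensions by at least $r_e$, so $\sum_e\log r_e\le t$. Put
$$u=\left\lceil\frac{t}{km}\right\rceil,\qquad b_e=\left\lceil\frac{\log r_e}{u}\right\rceil.$$
Then $\sum_e b_e\le2km$ and $\sum_e ub_e\le4t$.

Add an independent random bit to each label in the component. The **trace** of a state is the sequence of pairs (child number, random bit) on its path to the root, with the root's pair repeated thereafter.

The traces of two distinct states agree in their first $i$ places with probability at most $2^{-i}$. Indeed, suppose their child numbers agree in these places. In each place the paths must then be at distinct nonroot states, since otherwise retracing them would make the starting states equal. Each of these $i$ pairs contains a state deeper than all states in later pairs. The $i$ comparisons of bits are therefore independent.

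Let $s_e$ count the values ranked before $D_e$ whose traces agree with that of $D_e$ in the first $ub_e$ places. Its expectation is at most $r_e2^{-ub_e}\le1$. Fix the random bits so that $\sum_e s_e\le km$. The message consists of the ordered inward tree, its random bits, and all the numbers $b_e$ and $s_e$ in unary. Its length is at most $2m+m+3km+2km\le7km$.

The learner reads the outputs and labels of the outward tree, and then the first $ub_e$ places of the trace of the target of each transition $e$. This takes $O(t)$ queries.

Suppose two components give the same answers. They have the same trees, the same traces for each state number, and the same numbers $b_e$ and $s_e$. If their sequences agree before position $e$, they use the same ranking there, and the observed part of the trace together with $s_e$ determines $D_e$. By induction the sequences are equal, so the components are isomorphic. Their root labels then show that they coincide. The answers thus form an identifier of the root, and the learner never needs to know $\mathcal D_m$. $\square$

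### 3.2 Arbitrary Automata

We now drop every hypothesis on the transition graph.

**Theorem 3.** *Let $\ell\ge k^{12}$, $P=\lceil100k\log n\rceil$ and $d=\lfloor28\log P/\log\ell\rfloor$. Every automaton with $n$ states can be helpfully labeled with $\ell$ labels so that it can be learned using*
$$O\left(k^{d+2}\,n\left\lceil\frac{\log n}{\log\ell}\right\rceil\right)$$
*label queries.*

The teacher can label $M$ through its minimal automaton, and the bound increases with $n$. We therefore assume that $M$ is minimal; the learner will discover its exact size. A label has three fields: one of $(k+1)^2$ values describing a spanning tree, one message bit, and a **color**. This leaves room for at least $\sqrt\ell$ colors, which we choose independently and uniformly. Set
$$\theta=\ell^{1/8},\qquad \eta=\ell^{-(d+1)/4},\qquad h=\lceil\log_\theta n\rceil,\qquad T=2kh+1,\qquad B=P^3.$$
Then $\eta\le P^{-7}$, and $h$, $T$ and $\log n$ are all at most $P$.

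The **signature** $\sigma(q)$ lists the output and color of $q\cdot z$ for all $|z|\le d$. Reading it takes at most $2k^d$ queries. The first lemma is a variant of the distinguishing estimates of Trakhtenbrot and Barzdin' [7] and Freund et al. [4].

**Lemma 1.** *Fix $e\ge1$ pairs of states $u_i\ne v_i$, with $v_1,\dots,v_e$ distinct. The probability that $\sigma(u_i)=\sigma(v_i)$ for all $i$ is at most $\eta\theta^{-e}$.*

*Proof.* Regard pairs of states as edges. All edges of a forest with $f$ edges are monochromatic with probability at most $\ell^{-f/2}$. Our pairs cover at least $e$ vertices, so they contain a forest with at least $e/2$ edges. This gives the bound $\ell^{-e/4}$.

Next take a shortest string whose outputs distinguish $u_1$ from $v_1$. If its length $D$ is at most $d$, the signatures differ. Otherwise its prefixes of lengths $0,\dots,d$ lead to pairs with shortest distinguishing lengths $D,\dots,D-d$. These pairs form a forest. For if they contained a cycle with least distinguishing length $D'$, all its other pairs would agree on strings of length at most $D'$, and by transitivity so would the remaining pair. This gives the bound $\ell^{-(d+1)/2}$. Take the geometric mean of the two bounds. $\square$

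A signature can separate a state from only a short list of rivals. We arrange such lists in a tree that is defined without reference to the colors. Its splitting rule adapts the density-restoring partition of Göös, Pitassi and Watson [6]. Assume for now that $n\ge B$.

A node has a set $C\subseteq Q$ with $|C|\ge B$ and a **stack** of strings $w_1,\dots,w_m$, each a prefix of the next, with $m\le h$. Some pairs $(i,a)$ with $i\le m$ and $a\in X$ have been *examined*. We maintain three conditions.

1. For each $q\in C$, the states $q\cdot w_1,\dots,q\cdot w_m$ are distinct, and their outputs do not depend on $q$.
2. Each examined pair $(i,a)$ is either *fixed*, meaning that $q\cdot w_ia$ does not depend on $q\in C$, or *linked* to an index $j$, meaning that $q\cdot w_ia=q\cdot w_j$ for all $q\in C$.
3. If $q\cdot w_i$ is constant on a set $C'\subseteq C$ with $|C'|\ge B$, then $|C'|\le\theta^{-(m-i+1)}|C|$.

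The root has $C=Q$ and an empty stack, and its **probe** is the empty string. A node with $m=h$ is not expanded.

At any other node, some unexamined pair $(i,a)$ has its index $i$ reachable from $m$ along zero or more links. Otherwise conditions 1 and 2 would make all the states $q\cdot w_m$ equivalent, and hence equal, contrary to condition 3. Choose such a pair by a fixed rule. The probe $w$ is $w_m$ followed by the symbols on these links and then $a$, so that $q\cdot w=q\cdot w_ia$.

Divide $C$ into **groups** by the outcome of the probe. One possible outcome is that $q\cdot w=q\cdot w_j$ for a particular $j$. In that group we link $(i,a)$ to $j$. The other possibility is that $q\cdot w$ is new and has a particular output. In that group we push $w$ onto the stack and, except at the root, link $(i,a)$ to $m+1$.

Now take a group, with stack length $m'$, and let $R$ be its set of states. While $|R|\ge B$, consider the sets
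$$R_{i,u}=\{q\in R:q\cdot w_i=u\}\qquad(1\le i\le m',\ u\in Q),$$
together with $R$ itself, which is given the index $i=m'+1$. Among those with at least $B$ elements, choose one that maximizes its size times $\theta^{-i}$. Remove it from $R$ and make it a child with stack $w_1,\dots,w_{i-1}$. We call $i$ the **cut** of this child.

The states at all discarded strings are constant on the child, so pairs linked to them become fixed. Maximality gives condition 3. The cut is never 1, because $w_1$ is empty and $B>1$.

The nodes with $m=h$, together with the nonempty remainders of fewer than $B$ states, are called **cells**. A remainder keeps the stack of its group.

**Lemma 2.** *Every path in the tree has at most $T$ probes. The cells partition $Q$, and there are at most $Tn/B$ nonroot nodes.*

*Proof.* If a child discards $r\ge1$ entries of its parent's stack, condition 3 shows that it is smaller by a factor of at least $\theta^r$. So at most $h$ such entries are discarded along a path, and at most $h$ remain at its end. Thus at most $2h$ entries ever occur in its nodes. Each probe after the first examines a new symbol at one of these entries, which gives at most $2kh+1$ probes. In particular the construction terminates. Nodes of equal depth are disjoint and have at least $B$ states each. $\square$

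Suppose the learner knows the stacks, outcomes and cuts of this tree, and can reach one representative of each node. It classifies an unknown state $q$ as follows.

At a node, it reads $\sigma(q\cdot w)$ for the probe $w$. It infers the outcome by comparing this with the signatures already read for the stack. It then enters the first child of that group, in order of creation, whose representative $p$ and cut $i$ satisfy
$$\sigma(p\cdot w_j)=\sigma(q\cdot w_j)\quad\text{for all }i\le j\le m'.\tag{2}$$
If there is no such child, it stops at the remainder. The **fingerprint** of $q$ is the cell reached, together with the signatures $\sigma(q\cdot w_j)$ on that cell's stack.

Call $q$ **bad** if one of the following occurs on its true path.

- (a) A probe $w$ and a stack entry $w_j$ lead $q$ to distinct states with equal signatures.
- (b) A child of its group with cut $i\le m'$ satisfies (2), although $p\cdot w_i\ne q\cdot w_i$.
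- (c) Another state of its cell has the same signatures on the cell's stack.

Otherwise $q$ is **good**. A state belongs to the first child of its group whose defining condition it satisfies. Hence good states are classified correctly, and distinct good states have distinct fingerprints.

**Lemma 3.** *Each state is bad with probability at most $4P^{-3}$.*

*Proof.* The true path of $q$ does not depend on the colors, so Lemma 1 applies throughout. Event (a) has probability at most $Th\eta$.

For (b), fix a group on the path. Consider the children with cut $i$ whose members differ from $q$ at $w_i,\dots,w_{j-1}$ and agree with it at $w_j$. Here $i<j\le m'+1$, and the last requirement is omitted if $j=m'+1$.

When such a child is created, it is contained in the set of remaining states that agree with $q$ at $w_j$, or in $R$ if $j=m'+1$. That set was also eligible. By maximality, the child removes at least a fraction $\theta^{-(j-i)}$ of it. The number of these children is therefore at most
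$$1+\theta^{j-i}\ln n\le2\theta^{j-i}\log n.$$
By condition 1 and Lemma 1, each satisfies (2) with probability at most $\eta\theta^{-(j-i)}$. Summing over at most $h^2$ pairs $(i,j)$ and $T$ groups gives $2Th^2\eta\log n$.

For (c), a remainder contributes at most $B\eta$. In a cell that is a node with $m=h$, classify the other states by the first index $j$ at which they agree with $q$, taking $j=h+1$ if there is none. We have $j\ge2$. Condition 3 and $n\le\theta^h$ show that each class has at most $B\theta^{j-1}$ members. Each member matches the signatures of $q$ with probability at most $\eta\theta^{-(j-1)}$. This contributes at most $hB\eta$.

The total is at most $4P^4\eta\le4P^{-3}$. $\square$

*Proof of Theorem 3.* The teacher chooses an outward spanning tree from the start state. The first field of a label gives the symbol leading to the state's first child and the symbol leading from its parent to its next sibling. Either may be blank. With $n$ queries the learner finds a string reaching each state, numbers the states, and reads a message of $n$ bits.

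If $n<B$, then $n^2\eta<1$, and by Lemma 1 some coloring makes all signatures distinct. One signature per state and transition then suffices.

Suppose $n\ge B$. By Lemma 3, some coloring makes the number of bad states plus the number of transitions entering them at most $4(k+1)n/P^3\le n/P^2$. The teacher uses this coloring and writes the following records in the message:

- for each nonroot node, in order of creation, its parent, its cut, a representative, and whether the probe was new or repeated a given index;
- the number of each bad state;
- each transition entering a bad state, with its target.

By Lemma 2 there are at most $2n/P^2$ records. Each fits in $P$ bits, so the message, with an end marker, fits in $n$ bits. Signatures ignore the message bits, so writing the message does not change which states are bad.

From the records the learner reconstructs all stacks, links and probes. It reads at most $h$ signatures per representative, which is at most $n$ signatures in all. These supply the outputs of the groups and the left sides of (2).

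It then computes the fingerprints of all good states and of the targets of all unlisted transitions. Each such target is good, so it matches exactly one good state. This determines the automaton using $O(knT)$ signatures, and hence $O(k^{d+2}nh)$ queries. $\square$

**Corollary 1.** *Fix $k$ and $0<\epsilon\le1$. For arbitrary automata with $n$ states:*

1. *if $(\log n)^\epsilon\le\ell\le n$, the optimal number of label queries is $\Theta(n\log n/\log\ell)$;*
2. *$(\log n)^{o(1)}$ labels permit learning with $O(n\log n)$ queries;*
3. *$k^{\lceil28/\epsilon\rceil}$ labels permit learning with $O(n\log^{1+\epsilon}n)$ queries.*

*Proof.* In the first case $d=O(1)$, and the lower bound is Proposition 1 of [1]. For the second, take $\log\ell=\lceil60\log k\log\log n/\log\log\log n\rceil$. For large $n$ this gives $k^d\le\sqrt{\log\log n}\le\log\ell$. In the third case $k^d\le P^\epsilon$. $\square$

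We do not know whether some number of labels depending only on $k$ removes the factor $\log^\epsilon n$ in the third statement. By Theorem 1, that number would have to be at least $\sqrt k$.

## 4 Unfolding Finite Automata

Finally, let the teacher replace $M$ by an **unfolding**, that is, another automaton with the same output behavior, before labeling it. Lemma 1 of [1] states that every automaton has an unfolding with at most $(k+1)n$ states and in-degree at most $2k+1$. It is used there to learn strongly connected automata with $O(n\log n)$ queries for fixed $k$. Theorem 2 removes the assumption of strong connectivity.

**Corollary 2.** *Every automaton with $n$ states has an unfolding with at most $(k+1)n$ states that can be helpfully labeled with $2^{O(k)}$ labels and learned using $O(k^2n\log(kn))$ label queries.*

*Proof.* Begin with the unfolding just described. Let $H_1,\dots,H_r$ be its terminal components of one isomorphism type. For each $i<r$, redirect one transition of $H_i$ to the copy of its target in $H_{i+1}$. The old and new targets are equivalent, so the output behavior is unchanged.

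Every state of $H_i$ can still reach the source of the redirected transition, and hence can reach $H_r$. After doing this for every type, exactly one terminal component of each type remains. The in-degree is at most $2k+2$. Apply Theorem 2 with $c=1$. $\square$
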